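# A Short Proof of the Gaussian Copula Bounds for Multi-Treatment Causal Inference with Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** With several simultaneous treatments, a latent variable model can limit the bias from unobserved confounding without identifying any causal effect. The main theorem of Zheng, D'Amour and Franks establishes this for Gaussian copula models: all quantile treatment effects have bounded bias, and for symmetric confounders the median effect lies in an explicit, identifiable interval. We prove the theorem in a few lines by bounding the latent Gaussian outcome itself, where the original argument bounds its mean. The proof computes no moments or eigenvectors and does not need a continuous outcome. It also closes a gap in the original passage from means to quantiles. Two hypotheses of the theorem must be read with care, and we give counterexamples to their weakest readings.

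## 1 Introduction

Dependence among treatments carries information about the confounders they share. Wang and Blei (2019) proposed using this information to estimate causal effects, but D'Amour (2019) and Ogburn et al. (2019) showed that it does not generally yield point identification.

Zheng, D'Amour and Franks (2025), henceforth ZDF, showed that it can still yield bounds. Their Theorem 1 bounds average effects in a linear factor model. Their main result, Theorem 2, bounds quantile effects when the outcome is tied to the confounders by a Gaussian copula. (We follow the numbering of their revised paper, which differs from early arXiv versions.)

In this model the outcome is a monotone function of a latent score. ZDF compute the mean of the score under intervention, bound the mean by Cauchy–Schwarz, and diagonalize a covariance matrix to check that the bound is finite. They then infer that the quantiles are bounded. This last step needs a further argument, since a family of distributions can have mean zero and unbounded quantiles.

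We show that the mean can be left out. The constraint on the sensitivity vector bounds the score pointwise, by a single random variable that does not involve that vector. This controls all quantiles at once. The median is then read off from a reflection.

Two points of interpretation affect what is true.

- **Symmetry.** ZDF introduce their theorem by assuming that the marginal distribution of the confounders is symmetric, and their proof uses symmetry of all linear combinations. Their formal statement mentions only the individual coordinates. We assume symmetry of the vector, because the coordinatewise version is false.
- **Singular covariances.** We prove the claim about all quantiles under ZDF's standing positivity assumption, and also under weaker conditions. If positivity is simply dropped, the claim can fail for singular covariances, and we determine exactly when it does.

Section 2 fixes notation and reviews earlier arguments. Section 3 treats the linear model, and Section 4 gives the main theorem. Section 5 takes up the two points above. Proofs are in Appendix A, and none relies on a result of ZDF.

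## 2 Preliminaries

### 2.1 Setup

Write $T$ for the vector of treatments, $Y$ for the scalar outcome, and $U\in\mathbb R^m$ for the unobserved confounders. For $0<q<1$, let $\operatorname{quantile}_q(X)$ be the smallest $x$ with $P(X\le x)\ge q$. For treatment levels $t_1\ne t_2$, the estimands are

$$
\begin{aligned}
\mathrm{PATE}_{t_1,t_2}&=E(Y\mid do(t_1))-E(Y\mid do(t_2)),\\
\mathrm{QTE}^q_{t_1,t_2}&=\operatorname{quantile}_q(Y\mid do(t_1))-\operatorname{quantile}_q(Y\mid do(t_2)),
\end{aligned}
$$

and the median effect $\mathrm{MTE}_{t_1,t_2}=\mathrm{QTE}^{1/2}_{t_1,t_2}$. The naive version of an estimand conditions on $T=t$ in place of intervening. The bias is the naive value minus the causal value, and $\mathrm{Bias}_{t_1,t_2}$ denotes the bias for the PATE. We call $U$ *symmetric* if $U$ and $-U$ have the same distribution.

The following assumptions are taken from ZDF. The first is in force throughout, and the others apply only where mentioned.

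**Assumption 1** (Conditionally Gaussian confounders). Given $T=t$, $U\sim N(\mu_t,\Sigma_t)$, where $\Sigma_t$ may be singular.

**Assumption 2** (Positivity). At the levels being compared, the treatment density or mass function satisfies $f(t\mid U)>0$ almost surely.

**Assumption 3** (Latent identification). The conditional distributions of $U$ given $T$ are identified up to an invertible linear transformation of $U$.

Let $\mathcal V_t$ be the row space of $\Sigma_t$, let $\Sigma_t^\dagger$ be its pseudo-inverse, and put $\|v\|_t=\|(\Sigma_t^\dagger)^{1/2}v\|_2$. The only inequality we need is

$$
|\gamma^\top v|\le(\gamma^\top\Sigma_t\gamma)^{1/2}\,\|v\|_t\qquad\text{if }\gamma\in\mathcal V_t\text{ or }v\in\mathcal V_t. \tag{1}
$$

Indeed, $\Sigma_t^{1/2}(\Sigma_t^\dagger)^{1/2}$ is the orthogonal projection onto $\mathcal V_t$. So in either case $\gamma^\top v$ is the inner product of $\Sigma_t^{1/2}\gamma$ with $(\Sigma_t^\dagger)^{1/2}v$, and (1) is Cauchy–Schwarz. Equality holds when $\gamma$ is a multiple of $\Sigma_t^\dagger v$.

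### 2.2 Sensitivity Analysis and Partial Identification

Bounding omitted variable bias by Cauchy–Schwarz is a standard device. Cinelli and Hazlett (2020) give bounds in terms of partial $R^2$ values for linear regression, and Chernozhukov et al. (2026) extend them to linear functionals of a nonparametric regression. For factor models, bounds of the same form appear in Zheng, D'Amour and Franks (2022), Zheng et al. (2023) and Kang et al. (2023). These results concern means, and we know of no proof of the quantile theorem other than that of ZDF.

Their proof is the closest to ours. The bound on $\gamma^\top\mu_t$, the use of a monotone link, and the use of symmetry to locate the median all come from it. Our change is to apply (1) to the random vector $v=U-\mu_t$, which makes the other steps unnecessary.

## 3 Bias Bounds in the Linear Factor Model

The linear model shows the role of (1) most plainly. Suppose that

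$$
U\sim N(0,I_m),\qquad T=BU+\epsilon_T,\qquad Y=\tau^\top T+\gamma^\top U+\epsilon_Y, \tag{2}
$$

where $U,\epsilon_T,\epsilon_Y$ are independent centered Gaussians and $\Lambda=\operatorname{Cov}(\epsilon_T)$ is positive definite. Then $\Sigma_t=\Sigma=(I+B^\top\Lambda^{-1}B)^{-1}$ is invertible and does not vary with $t$. Put $\sigma^2=\operatorname{Var}(Y\mid T)$ and $R^2=\gamma^\top\Sigma\gamma/\sigma^2$.

**Theorem 1** (ZDF). *In model (2), $\gamma^\top\Sigma\gamma\le\sigma^2$ and*

$$
\mathrm{Bias}_{t_1,t_2}^2\le\sigma^2R^2\,\|\Sigma^{-1/2}(\mu_{t_1}-\mu_{t_2})\|_2^2,
$$

*with equality when $\gamma$ is a multiple of $\Sigma^{-1}(\mu_{t_1}-\mu_{t_2})$.*

Proof: Appendix A.1.

Here (1) is applied to a difference of means. However, it holds for all $v$ simultaneously, so it applies equally well to the confounder value of each individual unit. This is how we handle quantiles.

## 4 Sensitivity Bounds via Pointwise Domination

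### 4.1 The Gaussian Copula Model

Let $\epsilon\sim N(0,1)$ be independent of $(T,U)$. Call a sensitivity vector $\gamma_t$ *admissible* if $\gamma_t^\top\Sigma_t\gamma_t\le1$. In the model of ZDF, the outcome at treatment level $t$ is

$$
Y=g_t(S_t),\qquad S_t=\gamma_t^\top(U-\mu_t)+s_t\,\epsilon,\qquad s_t=\sqrt{1-\gamma_t^\top\Sigma_t\gamma_t}. \tag{3}
$$

The link $g_t=F_{Y\mid T=t}^{-1}\circ\Phi$ is finite, nondecreasing, and determined by the observed data. Given $T=t$, the score $S_t$ is standard normal, so every admissible vector reproduces the observed outcome distribution. Under $do(t)$, equation (3) holds with $U$ drawn from its marginal distribution.

### 4.2 Bounds on Quantile and Average Effects

**Theorem 2** (ZDF). *In model (3), suppose that $\mu_t\in\mathcal V_t$ for $t=t_1,t_2$, and put $\delta_t=\|(\Sigma_t^\dagger)^{1/2}\mu_t\|_2$.*

*(a) Under Assumption 2, for every $q$ the bias of $\mathrm{QTE}^q_{t_1,t_2}$ is bounded uniformly over admissible $\gamma_{t_1},\gamma_{t_2}$. In place of Assumption 2, it suffices that at each of the two levels*

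$$
U\in\mathcal V_t\ \text{ almost surely,}\qquad\text{or}\qquad\gamma_t\text{ is restricted to }\mathcal V_t. \tag{4}
$$

*(b) If $U$ is symmetric, then $m_l\le\mathrm{MTE}_{t_1,t_2}\le m_u$, where*

$$
m_l=g_{t_1}(-\delta_{t_1})-g_{t_2}(\delta_{t_2}),\qquad m_u=g_{t_1}(\delta_{t_1})-g_{t_2}(-\delta_{t_2}).
$$

*Both endpoints are attained.*

*(c) Under Assumption 3, $m_l$ and $m_u$ are identifiable.*

Proof: Appendix A.2.

Part (a) rests on the pointwise bound $|S_t|\le\|U-\mu_t\|_t+|\epsilon|$, whose right side does not involve $\gamma_t$. Condition (4) is automatic when $\Sigma_t$ is invertible. Its second alternative excludes no conditional copula, since the copula depends on $\gamma_t$ only through $\Sigma_t\gamma_t$.

For Gaussian outcomes the link is affine, and (1) also gives ZDF's bounds on average effects.

**Corollary 2.1** (ZDF). *In model (3), suppose that $E(U)=0$ and that $Y$ given $T=t$ is Gaussian with standard deviation $\sigma_t>0$. Put $R_t=(\gamma_t^\top\Sigma_t\gamma_t)^{1/2}$. Then $\mathrm{Bias}_{t_1,t_2}$ is bounded over admissible vectors exactly when $\mu_t\in\mathcal V_t$ at both levels, and in that case*

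$$
|\mathrm{Bias}_{t_1,t_2}|\le\sigma_{t_1}R_{t_1}\delta_{t_1}+\sigma_{t_2}R_{t_2}\delta_{t_2}.
$$

*If the two levels share $\sigma_t$, $\Sigma_t$ and $\gamma_t$, then the bias is bounded exactly when $\mu_{t_1}-\mu_{t_2}\in\mathcal V_t$, and in that case*

$$
|\mathrm{Bias}_{t_1,t_2}|\le\sigma_tR_t\,\|\mu_{t_1}-\mu_{t_2}\|_t.
$$

*Both bounds are attained.*

Proof: Appendix A.3.

## 5 The Role of Symmetry and Positivity

This section justifies the two readings adopted in the Introduction. It plays no part in the proof of Theorem 2. Both examples use the links $g_{t_1}(z)=2z$ and $g_{t_2}(z)=z$ and a common sensitivity vector.

### 5.1 Example with Coordinatewise Symmetry

A sum of dependent symmetric variables need not be symmetric. In fact it can have any distribution with mean zero (Rubin and Sellke, 1986). Symmetry can be lost in the same way under Assumption 1.

Let $T$ be uniform on five levels $t_1,\dots,t_5$, with $\Sigma_t=I_2$ and conditional means

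$$
(0,0),\quad(0,0),\quad(1,1),\quad(-1,0),\quad(0,-1).
$$

Positivity holds, each coordinate of $U$ is symmetric about zero, and $m_l=m_u=0$. Take $\gamma=(\tfrac12,\tfrac12)$. The scores at $t_1$ and $t_2$ are then the same variable $S$, an equal mixture of unit-variance normals with means $0,0,1,-\tfrac12,-\tfrac12$. Hence

$$
P(S\le0)=\tfrac15\left\{1+\Phi(-1)+2\Phi(\tfrac12)\right\}=0.508\ldots>\tfrac12.
$$

It follows that $\mathrm{MTE}_{t_1,t_2}=\operatorname{med}(S)<0=m_l$.

### 5.2 Example without Positivity

Let $T=(U,W)$, where $U$ and $W$ are independent standard normals, and compare $t_1=(0,0)$ with $t_2=(0,1)$. At both levels $\mu_t=0$ and $\Sigma_t=0$. Thus $\mu_t\in\mathcal V_t$, and every real $\gamma$ is admissible. Under intervention the score is $\gamma U+\epsilon$, which always has mean zero. Nevertheless,

$$
\mathrm{QTE}^q_{t_1,t_2}=\sqrt{1+\gamma^2}\;\Phi^{-1}(q)
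$$

is unbounded in $\gamma$ for every $q\ne\tfrac12$.

### 5.3 Necessary and Sufficient Conditions

Both examples are instances of a general fact.

**Proposition 1.** *In the setting of Theorem 2, let $\gamma_{t_1}$ and $\gamma_{t_2}$ range separately over all admissible vectors.*

*(i) The bias of $\mathrm{QTE}^q_{t_1,t_2}$ is bounded for every $q$ if and only if, at each of the two levels, either $U\in\mathcal V_t$ almost surely or $g_t$ is bounded.*

*(ii) Suppose that $\mu_{t_1}=\mu_{t_2}=0$ and that $g_{t_1}$ is strictly increasing. Then $m_l\le\mathrm{MTE}_{t_1,t_2}\le m_u$ for all admissible vectors if and only if $U$ is symmetric.*

Proof: Appendix A.4.

So, apart from levels where the outcome is bounded to begin with, Theorem 2(a) covers every case in which its conclusion holds. Part (ii) shows that the median bound can itself force the symmetry assumed in Theorem 2(b).

## 6 Discussion

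The bounds of ZDF come from one feature of their model: the score is a linear function of the confounders, and the observed variance limits its slope. Using this limit pointwise gives the quantile bounds directly. It also shows that Theorem 2 needs neither a continuous outcome nor any marginal moment of $U$.

The interval for the median is sharp, whereas our bound for other quantiles is not claimed to be. Sharp bounds there depend on the shape of the marginal distribution of $U$. Non-Gaussian copulas would need a different argument, since the score is then generally nonlinear in the confounders.

## A Theory

### A.1 Proof of Theorem 1

Taking the conditional variance and mean in (2) gives $\sigma^2=\gamma^\top\Sigma\gamma+\operatorname{Var}(\epsilon_Y)$ and $\mathrm{Bias}_{t_1,t_2}=\gamma^\top(\mu_{t_1}-\mu_{t_2})$. Apply (1) and its equality case with $v=\mu_{t_1}-\mu_{t_2}$. ∎

### A.2 Proof of Theorem 2

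Fix $t\in\{t_1,t_2\}$.

**(a)** Given $T=t$, the vector $U$ lies in $\mu_t+\mathcal V_t=\mathcal V_t$. By Bayes' rule, $E[f(t\mid U)\mathbf 1\{U\notin\mathcal V_t\}]=0$, so Assumption 2 implies (4).

Under (4), inequality (1) with $v=U-\mu_t$ gives

$$
|S_t|\le D:=\|U-\mu_t\|_t+|\epsilon|\qquad\text{almost surely.}
$$

Choose $r$ with $P(D\le r)>\max(q,1-q)$. Under $do(t)$, the outcome lies in $[g_t(-r),g_t(r)]$ with probability greater than $\max(q,1-q)$, so its $q$-quantile lies there too. Neither this interval nor the naive effect depends on the sensitivity vectors.

**(b)** The reflection $(U,\epsilon)\mapsto(-U,-\epsilon)$ preserves the joint distribution and reflects $S_t$ about $-\gamma_t^\top\mu_t$. Since $g_t$ is nondecreasing,

$$
\operatorname{med}(Y\mid do(t))=g_t(-\gamma_t^\top\mu_t). \tag{5}
$$

(Appendix B checks this when the median is not unique.) By (1), $|\gamma_t^\top\mu_t|\le\delta_t$. The values $\pm\delta_t$ are attained at the admissible vectors $\gamma_t=\pm\Sigma_t^\dagger\mu_t/\delta_t$, or at $\gamma_t=0$ if $\delta_t=0$. So the least and greatest values of (5) are $g_t(-\delta_t)$ and $g_t(\delta_t)$. Subtracting the two levels gives $m_l$ and $m_u$.

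**(c)** The calculation of $\pm\delta_t$ did not use symmetry. It shows that $\delta_t$ is the largest conditional mean of a linear function of $U$ with conditional variance at most one. An invertible linear transformation of $U$ leaves this set of functions unchanged. Hence $\delta_t$ is identified, as is $g_t$. ∎

### A.3 Proof of Corollary 2.1

Here $g_t(z)=E(Y\mid T=t)+\sigma_tz$ and $E(S_t)=-\gamma_t^\top\mu_t$, so

$$
\mathrm{Bias}_{t_1,t_2}=\sigma_{t_1}\gamma_{t_1}^\top\mu_{t_1}-\sigma_{t_2}\gamma_{t_2}^\top\mu_{t_2}.
$$

For the first bound, apply (1) with $v=\mu_t$ at each level. Equality holds when the two vectors $\gamma_t$ are multiples of $\Sigma_t^\dagger\mu_t$ with opposite signs. For the second bound, apply (1) and its equality case with $v=\mu_{t_1}-\mu_{t_2}$.

If one of these vectors $v$ is not in $\mathcal V_t$, let $n\ne0$ be its projection onto the null space of $\Sigma_t$. Every $\gamma_t=cn$ is admissible, and $\gamma_t^\top v=c\|n\|_2^2$ is unbounded in $c$. ∎

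### A.4 Proof of Proposition 1

**(i)** Sufficiency holds level by level, either by the proof of Theorem 2(a) or because $g_t$ is bounded.

Conversely, suppose both conditions fail at $t$, and hold the sensitivity vector at the other level fixed. Some $n$ in the null space of $\Sigma_t$ has $P(n^\top U\ne0)>0$. After multiplying $n$ by a suitable nonzero scalar, $p:=\tfrac12P(n^\top U\ge1)$ is positive. For $c>0$ the vectors $\gamma_t=\pm cn$ are admissible, and since $n^\top\mu_t=0$ they give $S_t=\pm c\,n^\top U+\epsilon$.

With the plus sign, $P(S_t\ge c)\ge p$, so every intervention quantile with $q>1-p$ is at least $g_t(c)$. With the minus sign, every intervention quantile with $q<p$ is at most $g_t(-c)$. Since $g_t$ is unbounded, one of these two values diverges as $c\to\infty$.

**(ii)** Sufficiency is Theorem 2(b). For necessity, note that $m_l=m_u=g_{t_1}(0)-g_{t_2}(0)$. Taking $\gamma_{t_2}=0$ therefore forces $\operatorname{med}(Y\mid do(t_1))=g_{t_1}(0)$. As $g_{t_1}$ is strictly increasing, zero is a median of $S_{t_1}$ for every admissible $\gamma_{t_1}$.

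For $w\in\mathbb R^m$, the choice $\gamma_{t_1}=w/(1+w^\top\Sigma_{t_1}w)^{1/2}$ makes $S_{t_1}$ a positive multiple of $w^\top U+\epsilon$, which has no atoms. Hence $E\,\Phi(w^\top U)=\tfrac12$ for all $w$. Writing $X=w^\top U$, Fubini's theorem gives, for every $c>0$,

$$
0=E\,\Phi(cX)-\tfrac12=\frac{c}{\sqrt{2\pi}}\int_0^\infty e^{-c^2x^2/2}\,\{P(X>x)-P(X<-x)\}\,dx.
$$

The substitution $z=x^2$ turns the integral into a Laplace transform. A function whose Laplace transform converges absolutely and vanishes on $(0,\infty)$ is zero almost everywhere. So the two tails of $X$ agree, and every $w^\top U$ is symmetric. The characteristic function of $U$ is then real, which means that $U$ is symmetric. ∎

## B Medians That Are Not Unique

The reflection argument shows that $g_t(c)$, with $c=-\gamma_t^\top\mu_t$, is a median of $Y$ under $do(t)$. If there are several medians, we check that it is the smallest, as the convention in Section 2.1 requires.

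We take the conditional distribution of $U$ at $t$ to be concentrated on the support of $U$. This holds whenever that distribution is given by Bayes' rule. In general it can fail only on a null set of levels, where conditional distributions are arbitrary.

The score is a continuous function of $(U,\epsilon)$ and is standard normal given $T=t$. Its marginal distribution therefore also gives positive mass to every open interval, so by symmetry $P(S_t<x)<\tfrac12$ for $x<c$. Now let $y<g_t(c)$. Since $g_t$ is left-continuous, there is an $x<c$ with $y<g_t(x)$. Then $P(Y\le y\mid do(t))\le P(S_t<x)<\tfrac12$, so $y$ is not a median. ∎
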